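\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Tight exponents for the $(n^2-1)$-puzzle\\ under the weak exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(n^2-1)$-puzzle is the 15 puzzle played on an $n\times n$ board. Deciding whether one configuration can be turned into another within $k$ moves is NP-complete, and exhaustive search examines $2^{O(k)}$ move sequences or $2^{O(n^2\log n)}$ configurations. We give a polynomial-space algorithm with running time $2^{O(k^{2/3}\log k)}+n^{O(1)}$, and a reduction from 3SAT whose board has area linear in the size of the formula. Under the weak exponential time hypothesis (3SAT formulas of size $N$ cannot be decided in time $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon>0$), neither the exponent $2/3$ on $k$ nor the exponent $2$ on $n$ can be lowered. The reduction also shows, with no assumption, that the problem is NP-complete on boards with any fixed number $w\ge 23$ of rows, even when $k$ equals the Manhattan distance. On these boards the best exponent on $k$ is $1/2$, again under the hypothesis.
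\end{abstract}

\section{Introduction}

A sliding puzzle has $w$ rows and $n$ columns of cells. One cell is empty and is called the \emph{hole}. The others hold distinctly labeled \emph{squares}, and a \emph{move} slides a square into the hole from an adjacent cell. The case $w=n$ is the $(n^2-1)$-puzzle, and $w=n=4$ is the 15 puzzle. When $w,n\ge2$, a parity test tells whether one configuration is reachable from another \cite{archer}, and when it is, polynomially many moves suffice \cite{kms}. On square boards the worst case is $\Theta(n^3)$ moves \cite{parberry}. The difficulty lies in finding a shortest solution.

\begin{problem}
An instance of the \emph{puzzle problem} consists of two configurations $s$ and $t$ of a $w\times n$ board and a number $k$. The question is whether some sequence of at most $k$ moves leads from $s$ to $t$.
\end{problem}

Ratner and Warmuth \cite{ratner} proved this problem NP-complete on square boards, and Demaine and Rudoy \cite{dr} found a short proof by reduction from rectilinear Steiner tree. The puzzle is also a standard benchmark for exact search, so one would like to know how much search it really needs. Breadth-first search visits $2^{O(n^2\log n)}$ configurations. Iterative deepening \cite{korf} uses little memory and tries $2^{O(k)}$ move sequences. To our knowledge, no better exponent on $n$ or on $k$ was known.

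The known reductions do not match these bounds. The Steiner tree reduction, for example, turns a nontrivial instance with $p$ points into a puzzle with $n\ge p$ and $k\ge p^2$. Rectilinear Steiner trees can be found in time $2^{O(\sqrt p\log p)}$, up to polynomial factors \cite{fomin}. So that reduction cannot exclude running times of $2^{O(\sqrt n\log n)}$ or $2^{O(k^{1/4}\log k)}n^{O(1)}$, and it says nothing about boards with few rows.

We attack the gap from both sides. First, the search can be made subexponential in the length of the solution.

\begin{theorem}\label{thm:alg}
For $k\ge2$, the puzzle problem can be solved in polynomial space and in time
\[
2^{O(\min\{k^{2/3},\,\sqrt{kw}\}\,\log k)}+(wn)^{O(1)}.
\]
\end{theorem}

Second, and this is the main work, we give an efficient reduction from the following problem.

\begin{problem}
An instance of \emph{3SAT} is a conjunction of clauses, each a disjunction of one, two, or three literals. The question is whether it has a satisfying assignment. Its \emph{size} $N$ is the number of occurrences of literals.
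\end{problem}

The \emph{Manhattan distance} between $s$ and $t$ is the sum, over all squares, of the grid distance between the square's cell in $s$ and its cell in $t$. Every solution has at least this many moves.

\begin{theorem}\label{thm:red}
Given a 3SAT formula of size $N$ and an integer $1\le h\le\sqrt N$, we can construct in polynomial time an equivalent instance of the puzzle problem with $29h-6$ rows, $O(N/h)$ columns, and $k=O(N^2/h)$. In this instance $k$ equals the Manhattan distance. The answer does not change if the board is enlarged by adding squares that have the same cell in $s$ and $t$.
\end{theorem}

The exponential time hypothesis in its original form was refuted in 2026, so we use the weaker form studied in \cite{sh}. \emph{Weak ETH} asserts that there is no $\varepsilon>0$ for which 3SAT can be decided in time $2^{O(N^{1-\varepsilon})}$. By \cite[Corollary 2.3]{sh}, it makes no difference whether $N$ is the size or the number of variables.

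\begin{corollary}\label{cor:main}
The puzzle problem is NP-complete on square boards, and on boards with any fixed number $w\ge23$ of rows, even when $k$ equals the Manhattan distance. If Weak ETH holds, then for every $\varepsilon>0$:
\begin{enumerate}
\item on $n\times n$ boards, it cannot be solved in time $2^{O(n^{2-\varepsilon})}$ or $2^{O(k^{2/3-\varepsilon})}n^{O(1)}$;
\item for any fixed $w\ge23$, it cannot be solved in time $2^{O(n^{1-\varepsilon})}$ or $2^{O(k^{1/2-\varepsilon})}n^{O(1)}$.
\end{enumerate}
\end{corollary}

All four exponents are attained, up to a logarithmic factor, by breadth-first search or by Theorem~\ref{thm:alg}. The hardness of thin boards contrasts with the $n\times O(1)\times O(1)$ Rubik's Cube, whose shortest solutions can be found in polynomial time \cite{rubik}.

The closest earlier lower bound is due to Geft and Halperin \cite{geft}. They reduce 3SAT linearly to the question of whether agents on a three-row grid can all follow shortest paths, and they note that neither reduction for the puzzle is linear. Their grid has obstacles and many empty cells. We also force shortest paths, but with a single hole, transporting one square disturbs many others, and all of these must be making progress too. Encoding choices as optional exchanges is familiar from hardness proofs for token swapping \cite{miltzow,trees}. Our algorithm combines the shifting technique \cite{hm,baker} with Savitch's recursion \cite{savitch}. Its exponent is that of three-dimensional geometric problems \cite{ms}, with time as the third dimension.

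\section{Reduction}\label{sec:red}

Fix a formula of size $N$ and an integer $1\le h\le\sqrt N$. We first apply Tovey's transformation \cite{tovey}. Replace the $d$ occurrences of each variable by new variables $v_1,\dots,v_d$, and add the clauses $\neg v_i\vee v_{i+1}$, with indices modulo $d$. Each new variable occurs three times and with both signs. After negating some variables, \emph{each variable has two positive occurrences and one negative occurrence}. The size is still $O(N)$.

We will draw on the board a directed graph called the \emph{track}. Its vertices are cells and its arcs join adjacent cells. Squares off the track will have the same cell in $s$ and $t$, so they act as walls for any solution that attains the Manhattan distance. The squares on the track flow clockwise. Each variable sends pairs of squares to the clauses that contain it, and the order within a pair carries one bit. All pairs travel over one common arc, at different times, so the drawing needs no crossings. This is what keeps its area linear.

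Coordinates $(x,y)$ increase to the east and north. We write $A\to B$ for the straight directed path from cell $A$ to cell $B$.

\paragraph{Gadgets.}
A \emph{gadget} is a translate of the following graph, all of whose arcs point north or east; see Figure~\ref{fig:gadget}. It has five \emph{junctions}
\[
J_0=(41,2),\quad J_1=(43,4),\quad J_2=(84,6),\quad J_3=(125,8),\quad J_4=(125,9).
\]
It begins with the \emph{stem} $(0,1)\to(0,2)\to J_0$, which has $43$ cells. For $i=1,2,3$, \emph{box} $i$ is the boundary of the rectangle with opposite corners $J_{i-1}$ and $J_i$. The gadget ends with the arc from $J_3$ to $J_4$. Removing the two junctions from a box leaves a \emph{lower arm} and an \emph{upper arm}. Each arm of box 1 has $3$ cells, and each arm of boxes 2 and 3 has $42$ cells.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=.4,thick]
\draw (0,1)--(0,2)--(6,2);
\draw (6,2) rectangle (8,4);
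\draw (8,4) rectangle (15,6);
\draw (15,6) rectangle (22,8);
\draw (22,8)--(22,9);
\draw[dashed,->] (0,-.5)--(0,.8);
\draw[dashed,->] (22,9)--(22,10.5);
\foreach \x/\y in {0/1,6/2,8/4,15/6,22/8,22/9} {\fill (\x,\y) circle (.17);}
\node[below] at (6,2) {$J_0$};
\node[below right] at (8,4) {$J_1$};
\node[below right] at (15,6) {$J_2$};
\node[right] at (22,7.8) {$J_3$};
\node[right] at (22,9.2) {$J_4$};
\node[above] at (3,2) {stem};
\node at (7,3) {1};
\node at (11.5,5) {2};
\node at (18.5,7) {3};
\end{tikzpicture}
\caption{A gadget, not to scale. Box 1 lets squares overtake one another. Boxes 2 and 3 restrict the ways in which they may do so.}
\label{fig:gadget}
\end{figure}

A \emph{pass} through a gadget full of squares chooses one arm of each box, and thereby a path from the first cell to $J_4$. The square at $J_4$ leaves as the \emph{output}, the other squares on the path advance one cell, and a square that has not been in the gadget before enters the first cell as the \emph{input}. A \emph{run} is a sequence of passes.

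Let $(p_1,\dots,p_6)=(2,7,13,19,25,32)$. Each gadget will be given a set $I\subseteq\{1,\dots,6\}$ of \emph{ports}. Write $P=\{p_r:r\in I\}$. The \emph{standard run} consists of passes $1,\dots,42$, and it uses the lower arm
\begin{itemize}
\item of box 1 exactly in the odd passes,
\item of box 2 exactly in the passes $p+1$ with $p\in P$, and
\item of box 3 exactly in the passes $p+3$ with $p\in P$.
\end{itemize}
The \emph{outputs of port $r$} are the outputs of passes $p_r+4$ and $p_r+5$. In a run of $42$ passes the inputs remain in the stem, so every output is a square that started in the gadget.

\paragraph{Banks.}
We need one gadget for each variable and two for each clause. Choose $q=O(N/h)$ so that $hq$ is at least the total number of gadgets, and let $b=127q+6$. The \emph{variable bank} has three parts.
\begin{itemize}
\item The \emph{distributor} is the tree formed by $(0,0)\to(0,12h-12)$ and the branches $(0,12i)\to(b-2,12i)$ for $0\le i<h$.
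\item The \emph{collector} is the tree formed by $(b,10)\to(b,12h-2)$ and the branches $(2,12i+10)\to(b,12i+10)$ for $0\le i<h$.
\item The \emph{lanes} lead from the $i$th branch of the distributor to the $i$th branch of the collector, for each $i$. Two of them, the \emph{bypasses}, go straight north at $x=2$ and $x=b-2$. The others are gadgets, translated by $(4+127j,12i)$ with $0\le j<q$. We use one of these $hq$ positions for each variable and leave the rest off the track.
\end{itemize}
Every cell of the distributor can reach a bypass, and every cell of the collector can be reached from one. The two trees have the same number $\tau=O(N)$ of cells.

Let $H=24h-4$. To obtain the \emph{clause bank}, build a bank in the same way with two gadgets per clause, apply the half-turn $(x,y)\mapsto(2b+1-x,H-y)$, and reverse every arc. The arcs again point north and east, and the two trees exchange roles and names. A clause gadget is thus a gadget \emph{when time is read backward}, and we always apply the terms of the previous paragraph to it in that sense. Its outputs, for example, are the squares that enter it in forward time, counted from the last.

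Join the banks by an arc from $(b,12h-2)$ to $(b+1,12h-2)$, called the \emph{bridge}.

\paragraph{Combs.}
To close the track into a loop we add four \emph{combs}; see Figure~\ref{fig:track}. Their sizes depend on a number $R=O(N)$, defined below from the formula and the banks. Let
\[
L=\lceil R/h\rceil,\qquad a=2b+2,\qquad e=a+L+1,\qquad g=-h-1.
\]
Add the arc from the exit $(2b+1,H)$ of the clause bank to $(a,H)$, and add the following paths, for $0\le i<h$ and $1\le j\le L$.
\begin{center}\small
\begin{tabular}{llll}
comb & entrance & lanes & exit\\ \hline
north & $(a,H)\to(a,H+2h-2)$ & $(a,H+2i)\to(e,H+2i)$ & $(e,H+2h-2)\to(e,H)$\\
east & $(e,H)\to(e+2L,H)$ & $(e+2j,H)\to(e+2j,g)$ & $(e+2L,g)\to(e,g)$\\
south & $(e,g)\to(e,g-2h+2)$ & $(e,g-2i)\to(0,g-2i)$ & $(0,g-2h+2)\to(0,g)$\\
west & $(0,g)\to(-2L,g)$ & $(-2j,g)\to(-2j,0)$ & $(-2L,0)\to(0,0)$
\end{tabular}
\end{center}
The two endpoints listed for a lane do not count as cells of that lane. The north and south combs each have $h$ lanes of at least $L$ cells. The east and west combs each have $L$ lanes of at least $h$ cells.

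\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=.55]
\foreach \u/\v in {0/0,5.5/4.2}{
 \begin{scope}[shift={(\u,\v)}]
  \draw (0,0)--(0,2.4);
  \draw (5,1.8)--(5,4.2);
  \foreach \y in {0,2.4}{
   \draw (0,\y)--(4.5,\y);
   \draw (.5,\y+1.8)--(5,\y+1.8);
   \foreach \x in {.5,1.5,2.5,3.5,4.5} {\draw (\x,\y)--(\x,\y+1.8);}
   \foreach \x in {1.5,2.5,3.5} {\draw[fill=gray!35] (\x-.28,\y+.5) rectangle (\x+.28,\y+1.3);}
  }
 \end{scope}}
\draw[ultra thick] (5,4.2)--(5.5,4.2);
\draw (10.5,8.4)--(18,8.4);
\draw (11.2,8.4)--(11.2,9.1)--(15,9.1)--(15,8.4);
\foreach \x in {15.75,16.5,17.25,18} {\draw (\x,8.4)--(\x,-1.5); \draw[->] (\x,4)--(\x,3.4);}
\draw (18,-1.5)--(-3,-1.5);
\draw (15,-1.5)--(15,-2.2)--(0,-2.2)--(0,-1.5);
\foreach \x in {-.75,-1.5,-2.25,-3} {\draw (\x,-1.5)--(\x,0); \draw[->] (\x,-1)--(\x,-.65);}
\draw (-3,0)--(0,0);
\foreach \y in {8.4,9.1} {\draw[->] (12.8,\y)--(13.2,\y);}
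\foreach \y in {-1.5,-2.2} {\draw[->] (8,\y)--(7.5,\y);}
\draw[fill=white] (-.375,0) circle (.14);
\node[above] at (-.45,.1) {$o$};
\node at (2.4,4.8) {variable bank};
\node at (8.2,3.6) {clause bank};
\end{tikzpicture}
\caption{The track for $h=2$, not to scale. Gadgets are shaded, the bridge is bold, and the hole starts at $o$.}
\label{fig:track}
\end{figure}

This completes the track. Parallel segments that run alongside each other are at distance at least $2$, apart from the single contacts at the bridge and at the exit of the clause bank. Hence any two adjacent track cells are joined by an arc.

The track is covered by four \emph{sectors}. Each consists of the lanes of one comb, the lanes of the next comb, and everything between them. The arcs within a sector point in only two directions: north and east, east and south, south and west, or west and north. Both banks lie in the first of these sectors.

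\begin{lemma}\label{lem:sector}
A directed path within a sector is a shortest grid path between its ends. Any shortest grid path between the same ends that uses only track cells is also a directed path within that sector.
\end{lemma}

\begin{proof}
The first claim holds because the path uses only the two perpendicular directions of the sector. Any other shortest grid path between the same ends also uses only these directions. A step in one of these directions, from a cell of the sector to a track cell, follows an arc. It leaves the sector only if it goes out of the far end of a lane of the second comb. For the four sectors in the order above, this step reaches the line $x=e$, $y=g$, $x=0$, or $y=0$. That line lies strictly east, south, west, or north, respectively, of the whole sector, so the path could never return.
\end{proof}

\paragraph{Rounds.}
Let $o=(-1,0)$. Every directed cycle of the track contains $o$, and such a cycle is specified by an arbitrary choice of one lane in each bank and each comb, together with arms in the chosen gadgets. In a \emph{round}, the hole starts at $o$ and goes once around a directed cycle, against the arcs. Each square on the cycle advances one cell, except that the square just before $o$ advances two. Each gadget on the cycle undergoes one pass.

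Exactly one square crosses the bridge in each round. Write $c_j$ for the one that crosses in round $j$. Although squares spend varying amounts of time in the trees, we can prescribe where they come from and where they go.

\begin{lemma}\label{lem:schedule}
Suppose that we are given a list of $R\ge2\tau$ entries $(\lambda_j,\lambda'_j)$, where $\lambda_j$ is a lane of the variable bank and $\lambda'_j$ is a lane of the clause bank. In polynomial time we can choose the bank lanes for $R$ rounds so that:
\begin{enumerate}
\item for $j\le R-\tau$, square $c_j$ enters $\lambda'_j$, and any other square that enters a lane of the clause bank enters a bypass;
\item for $j>\tau$, square $c_j$ comes out of $\lambda_j$, and any other square that leaves a lane of the variable bank leaves a bypass.
\end{enumerate}
\end{lemma}

\begin{proof}
The choices in the two banks are independent, and the second statement is the first with time and arcs reversed. So consider the distributor $T$ of the clause bank. We give a goal to each square that starts in $T$ or enters it. A square that starts in $T$ gets a bypass that it can reach. Square $c_j$ with $j\le R-\tau$ gets $\lambda'_j$. The last $\tau$ squares to enter get the $\tau$ cells of $T$, in order of nonincreasing depth.

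In each round, start at the root of $T$ and repeatedly follow the arc that leads the square in the current cell toward its goal. On reaching a lane, choose that lane. The round then moves squares of $T$ only toward their goals.

This rule could fail only by reaching a cell $v$ whose square $z$ has goal $v$. Let $z'$ be the square that is about to move into $v$. Its goal is $v$ or lies beyond $v$. Square $z$ came through the root, and squares cannot overtake one another on the path from the root to $v$, so $z'$ comes after $z$ in the order of entry. But then the goal of $z'$ is a cell other than $v$ and no deeper than $v$, a contradiction.

After $R$ rounds the last $\tau$ squares are still in $T$, and they fill it. Therefore all the other squares have entered their lanes.
\end{proof}

\paragraph{Wires.}
Each occurrence of a variable in a clause has two \emph{wires}, which go from the variable's gadget to the two gadgets of the clause, one to each. A variable gadget has all six ports. The wires of the negative occurrence use ports $1$ and $6$. Those of one positive occurrence use ports $2$ and $3$, and those of the other use ports $4$ and $5$.

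Order the wires by variable and then by port. A clause gadget receives $d\in\{1,2,3\}$ wires. Give it the ports $I=\{2,\dots,d+1\}$, and assign its wires to them in reverse order, so that the last wire uses port $2$.

Now we build a list for Lemma~\ref{lem:schedule}. For each wire in order, write two consecutive entries, each naming the wire's variable gadget and clause gadget. Next, insert entries that pair one gadget with a bypass of the other bank, so that:
\begin{itemize}
\item each gadget is named in exactly $42$ entries; and
\item among these, the wire at port $r$ has positions $p_r+4$ and $p_r+5$, counted from the start for a variable gadget and from the end for a clause gadget.
\end{itemize}
This is possible because the wires of each gadget are already in the right order, and each insertion affects only one gadget. Finally, put $\tau$ entries that pair two bypasses at each end of the list. Let $R=O(N)$ be the resulting length.

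\paragraph{The instance.}
The board is the bounding rectangle of the track, or any larger rectangle. In $s$, the hole is at $o$ and the squares are placed arbitrarily.

Define the \emph{reference sequence} to be the following $R$ rounds, starting from $s$. The bank lanes come from Lemma~\ref{lem:schedule}, so each gadget is used exactly $42$ times. The arms are chosen so that each gadget performs its standard run. The comb lanes are chosen so that no lane is used more times than it has cells, which is possible because $hL\ge R$. Let $t_0$ be the resulting configuration.

A square that enters a comb lane never leaves it. Hence \emph{every square that moves follows a directed path within one sector}, and this would remain true under any other choice of arms.

The two entries of a wire correspond to two squares $c_j$, which we call the \emph{squares of the wire}. Squares do not overtake one another on the path between a gadget and the bridge. So the squares of a wire are the outputs of its port at each of its two gadgets. In particular, they lie in the variable gadget in $s$ and in the clause gadget in $t_0$.

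Obtain $t$ from $t_0$ by exchanging, in every clause gadget, the two squares of the wire at port $2$. Let $k$ be the Manhattan distance between $s$ and $t$. This completes the instance.

We will use the following property:
\begin{quote}
$(*)$\quad Each square on the track has a directed path within one sector, possibly of length zero, from its cell in $s$ to its cell in $t$.
\end{quote}
For a square that was not exchanged, the reference sequence supplies the path. For an exchanged square, follow its own route to the bridge and then its partner's route.

\section{Polynomial time}

The track occupies the rows from $g-2h+2=-3h+1$ to $H+2h-2=26h-6$, which makes $29h-6$ rows. It occupies the columns from $-2L$ to $e+2L$. Both $b$ and $L$ are $O(N/h)$, so there are $O(N/h)$ columns and $O(N)$ cells. Since $h\le N/h$, each square contributes $O(N/h)$ to the Manhattan distance, and $k=O(N^2/h)$.

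The list and the lanes are computed in polynomial time. The reference sequence has $O(N)$ rounds of $O(N)$ moves each, so we can find $t_0$ by simulation, and then $t$ and $k$.

\section{Behavior of a gadget}

Both directions of the correctness proof rest on an exact description of what a gadget can do. Fix the initial contents of a gadget and the inputs of its standard run. Call a run from these initial contents \emph{faithful} if it ends with the same contents as the standard run. Call a set $S\subseteq I$ \emph{admissible} if $S=\{1,6\}$ or $S$ is a subset of $\{2,3,4,5\}$ of even size.

\begin{lemma}\label{lem:gadget}
Every faithful run has the standard sequence of inputs. Its sequence of outputs is obtained from the standard one by exchanging the two outputs of each port in some admissible set $S$. Conversely, every admissible set arises from a faithful run.
\end{lemma}

\begin{proof}
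Consider a faithful run. The square that starts in the first cell of the stem must end at $J_0$, so there are exactly $42$ passes. The final contents of the stem then determine the inputs and their order.

Every path through the gadget contains every junction. So the set of squares that visit $J_i$ depends only on where the squares start and end, and it is the same as in the standard run. There is therefore a permutation $\pi_i$ of $\{0,\dots,42\}$ such that the square at $J_i$ after $j$ passes is the one that is there after $\pi_i(j)$ passes of the standard run. Each $\pi_i$ fixes $0$ and $42$, and $\pi_0$ is the identity. Write $\pi=\pi_1$, and let $z_j$ be the square at $J_1$ after $j$ passes of the standard run.

\emph{Boxes 2 and 3.} Their arms have $42$ cells, so a square that enters one of them never leaves it. Hence the arms of such a box end with the standard contents if and only if
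\begin{quote}
$(\dagger)$\quad each arm of the box receives the same squares as in the standard run, in the same order.
\end{quote}
Under $(\dagger)$, an entering square pushes out the same square as it does in the standard run, because the $m$th square to enter an arm always pushes out its $m$th original occupant. Thus
\begin{equation}\label{eq:shift}
\pi_{i+1}(j+1)=\pi_i(j)+1\qquad(0\le j\le41)
\end{equation}
for $i=1,2$. The same equation holds trivially for $i=3$.

Condition $(\dagger)$ for the upper arm of box 2 says that the squares $z_j$ with $j\notin P$ visit $J_1$ in increasing order of $j$. By \eqref{eq:shift}, the condition for the upper arm of box 3 says the same of the squares $z_j$ with $j\notin P+1$. Therefore, for $j<j'$, square $z_j$ precedes $z_{j'}$ unless one index lies in $P$ and the other in $P+1$.

In that remaining case, suppose that $(j,j')$ is not of the form $(p,p+1)$ with $p\in P$. The elements of $P$ differ by at least $5$, so some index strictly between $j$ and $j'$ lies in neither set, and again $z_j$ precedes $z_{j'}$. It follows that $\pi$ is the product of the transpositions $(p_r\ \ p_r+1)$ over all $r$ in some set $S\subseteq I$. By \eqref{eq:shift}, the outputs are the standard ones, with the two outputs of each port in $S$ exchanged.

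\emph{Box 1.} In the standard run, $z_{j+6}$ enters an arm of box 1 in pass $j$, for $1\le j\le36$. Define $z_{43},\dots,z_{48}$ by the same rule. Since $\pi_0$ is the identity, $z_{j+6}$ enters in pass $j$ of our run too. For $1\le j\le48$, let $\alpha(j)$ be $1$ if $z_j$ uses the lower arm and $0$ if it uses the upper arm. In pass $j$, square $z_{j+6}$ enters the arm that $z_{\pi(j)}$ leaves, so
\begin{equation}\label{eq:arms}
\alpha(j+6)=\alpha(\pi(j))\qquad(1\le j\le42).
\end{equation}

Let $W_r$ be the word $\alpha(6r+1)\cdots\alpha(6r+6)$, for $0\le r\le7$. The initial and final contents give $W_0=W_7=101010$. By \eqref{eq:arms}, $W_r=W_{r-1}$ if $r\notin S$. If $r\in S$, then $W_r$ is obtained from $W_{r-1}$ by exchanging the second and third letters when $r\in\{1,6\}$, and the first and second letters when $r\in\{2,3,4,5\}$. Moreover, \emph{the two exchanged letters must differ}, because $z_{p_r+1}$ can overtake $z_{p_r}$ only by using the other arm.

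If $1\in S$, then $W_1=110010$. Its first two letters agree, so none of $2,3,4,5$ is in $S$, and returning to $101010$ requires $6\in S$. If $1\notin S$, then each element of $S\cap\{2,3,4,5\}$ toggles the word between $101010$ and $011010$. Port $6$ cannot change the first letter, so the number of toggles is even, and then $6\notin S$. In both cases $S$ is admissible.

\emph{The converse.} Let $S$ be admissible and let $\pi$ be the corresponding product of transpositions. Define $\alpha$ by $W_0=101010$ and \eqref{eq:arms}. The calculation above shows that $W_7=101010$ and that $\alpha(p_r)\ne\alpha(p_r+1)$ for every $r\in S$.

Supply the standard inputs, and in pass $j$ use arm $\alpha(\pi(j))$ of box 1. By \eqref{eq:arms}, each $z_j$ then uses arm $\alpha(j)$. The sequence $\pi(1),\dots,\pi(42)$ lists the indices up to $42$ that belong to each arm in increasing order, which is the order in which that arm releases its squares. So pass $j$ brings $z_{\pi(j)}$ to $J_1$. The squares $z_{43},\dots,z_{48}$ remain in the arms, in their standard cells.

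In boxes 2 and 3, send each square into its standard arm. The two squares of each exchanged pair use different arms of box 2, so $(\dagger)$ and \eqref{eq:shift} hold there. The two squares that they push out use different arms of box 3, so $(\dagger)$ and \eqref{eq:shift} hold there too. None of $\pi_1,\dots,\pi_4$ moves a number above $p_6+4=36$, so the junctions also end with their standard contents. The run is faithful.
\end{proof}

\section{3SAT instance solution \texorpdfstring{$\to$}{to} puzzle instance solution}

Take a satisfying assignment. Choose one true occurrence of a literal in each clause, and call its two wires \emph{selected}.

At a variable gadget, let $S$ be the set of ports of selected wires. If the variable is false, then $S$ is $\emptyset$ or $\{1,6\}$. If it is true, then $S$ is $\emptyset$, $\{2,3\}$, $\{4,5\}$, or $\{2,3,4,5\}$. At a clause gadget, exactly one wire is selected. If it uses port $r$, let $S$ be the symmetric difference of $\{r\}$ and $\{2\}$. All of these sets are admissible.

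Perform $R$ rounds from $s$, using the same lanes as the reference sequence, but using in each gadget the arms that Lemma~\ref{lem:gadget} provides for its set $S$. The way a run rearranges squares depends only on the arms, and not on the labels. So at each gadget, the only net difference from the standard run is that the two outputs of each port in $S$ trade places. Outside the gadgets the hole moves exactly as before.

Consequently, a square that belongs to no wire ends in its cell of $t_0$. The two squares of a wire trade places on leaving the variable gadget if the wire is selected. They trade places on entering the clause gadget if exactly one of two conditions holds: the wire is selected, or it uses port $2$ there. Thus their final cells are exchanged exactly when the wire uses port $2$ of its clause gadget, and the final configuration is $t$.

The comb lanes are unchanged, so every square that moves follows a directed path within a sector. By Lemma~\ref{lem:sector} it is a shortest grid path. The number of moves is therefore the Manhattan distance $k$.

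\section{Puzzle instance solution \texorpdfstring{$\to$}{to} 3SAT instance solution}

Take a solution with at most $k$ moves. Since $k$ is the Manhattan distance, every square follows a shortest grid path from its cell in $s$ to its cell in $t$. In particular, squares off the track never move, however large the board is. The hole and all the other squares therefore stay on the track. By $(*)$ and Lemma~\ref{lem:sector}, each of those squares follows a directed path within one sector.

It follows that the hole always moves against an arc. It starts and ends at $o$, and every directed cycle contains $o$, so the solution is a sequence of rounds. Sectors have no directed cycles, so no square returns to a gadget that it has left. The rounds need not use the same lanes as the reference sequence, but we will only need to know what happens at each gadget separately.

Call a wire \emph{flipped} if its two squares cross the bridge in the opposite order from the reference sequence. These squares start in the same variable gadget and end in the same clause gadget. Within their sector there is only one directed path from the last cell of the former to the first cell of the latter. Hence they leave the variable gadget, cross the bridge, and enter the clause gadget in the same order.

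On a variable gadget, $t$ agrees with $t_0$, so the solution performs a faithful run. By Lemma~\ref{lem:gadget}, the ports of its flipped wires form an admissible set. Set the variable to false if this set is $\{1,6\}$, and to true otherwise. Then \emph{every flipped wire belongs to a true literal}.

Now consider a clause gadget, with time read backward. The standard run takes its contents in $t_0$ to its contents in $s$. Its contents in $t$ differ from those in $t_0$ only by exchanging the two squares that this run outputs at port $2$. So the standard run from $t$, with the same inputs, also ends with the contents in $s$. Its outputs are those of the reference sequence, with the two at port $2$ exchanged.

The reversed solution is a faithful run from $t$. Let $S\subseteq\{2,3,4\}$ be its set from Lemma~\ref{lem:gadget}, which has even size. The ports of the flipped wires form the symmetric difference of $S$ and $\{2\}$. This set has odd size, so some wire of the gadget is flipped. Every clause therefore contains a true literal, and the formula is satisfiable. This proves Theorem~\ref{thm:red}.

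\medskip
Corollary~\ref{cor:main} follows from two choices of $h$. With $h=\lfloor\sqrt N\rfloor$, enlarging the board to a square gives $n=O(N^{1/2})$ and $k=O(N^{3/2})$. With $h=1$, enlarging the board from $23$ rows to $w$ rows gives $n=O(N)$ and $k=O(N^2)$. In each case, either of the stated running times would decide 3SAT in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. Membership in NP follows from the polynomial bound on the length of shortest solutions \cite{kms}.

\section{Algorithm}

We now prove Theorem~\ref{thm:alg}. By \cite{kms}, we may assume that $k$ is polynomial in $wn$. The hole stays inside the $(2k+1)\times(2k+1)$ window centered at its starting cell. If $s$ and $t$ differ outside this window, we answer no. Otherwise we discard the cells outside it, leaving $O(k^2)$ cells and squares.

Record a move as a triple $(z,u,v)$, meaning that square $z$ slides from cell $u$ to the adjacent cell $v$. There are $k^{O(1)}$ such triples.

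Let $Q$ be a rectangle of cells. A \emph{filling} of $Q$ assigns to each cell a square or the symbol ``empty,'' with no further restriction. A move is \emph{inner} if both its cells lie in $Q$, and it is a \emph{border move} if exactly one does. The move $(z,u,v)$ is \emph{legal} for a filling if $u$ holds $z$ whenever $u\in Q$, and $v$ is empty whenever $v\in Q$. Performing it updates those of its two cells that lie in $Q$.

A \emph{subproblem} $(Q,f,f',B)$ consists of a rectangle, two fillings, and a list $B$ of border moves. A solution is a legal sequence that takes $f$ to $f'$ and is obtained by inserting inner moves into $B$. Its \emph{cost} is the number of inner moves. The original instance is the subproblem in which $Q$ is the whole board and $B$ is empty. There are two ways to split a subproblem.

\emph{Splitting in time.} Choose a filling $f''$ and write $B$ as a concatenation $B'B''$. Solutions of $(Q,f,f'',B')$ and $(Q,f'',f',B'')$ concatenate to a solution of the subproblem. Conversely, cutting a solution at any point gives such a pair.

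\emph{Splitting in space.} Partition $Q$ into rectangles $Q_i$. Obtain a list $B^+$ by inserting into $B$ some number $c$ of moves between different parts. Let $B_i$ be the sublist of moves of $B^+$ that touch $Q_i$, and consider the subproblems $(Q_i,f|_{Q_i},f'|_{Q_i},B_i)$. Given solutions to all of them, insert each inner move of $Q_i$ into $B^+$ just before the next move of $B_i$, or at the end if there is none, keeping the order within each part. The moves that touch $Q_i$ then form exactly the given solution for $Q_i$. Legality is checked cell by cell, so the merged sequence solves the subproblem on $Q$. Its cost is $c$ plus the sum of the costs of the parts. Conversely, every solution restricts to solutions of the parts in this way, with $B^+$ recording its border moves and its moves between parts.

We define procedures $A_0,A_1,\dots$. Given a subproblem, $A_j$ returns either $\infty$ or the cost of some solution, and it returns the minimum cost whenever that is at most $2^j$. Procedure $A_0$ tries all ways of inserting at most one inner move. For $j\ge1$, let
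\[
m=2^j,\qquad r=\left\lceil\max\{m^{1/3},\sqrt{m/w}\}\right\rceil .
\]
Procedure $A_j$ does the following.
\begin{enumerate}
\item For each $d\in\{0,\dots,r-1\}$, partition $Q$ by cutting after every column and every row whose index is congruent to $d$ modulo $r$.
\item For each such partition, try every list $B^+$ with $c\le m/r$ inserted moves.
\item For each part separately, try every split in time, call $A_{j-1}$ on both halves, and keep the smallest sum.
\item Add $c$ to the values of the parts, and return the smallest total over all $d$ and $B^+$.
\end{enumerate}

Any finite value returned is the cost of a solution. Suppose that an optimal solution has cost at most $m$. Each of its inner moves crosses a cut for exactly one value of $d$, so for some $d$ at most $m/r$ of them do, and the corresponding list $B^+$ is tried. The restriction of the solution to each part has cost at most $m$, so it can be split in time into two halves of cost at most $m/2$. By induction, $A_j$ returns the optimum. We answer yes exactly when $A_{\lceil\log_2k\rceil}$ returns a value of at most $k$ on the original instance.

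For the running time, write $\mu(m)=\min\{m^{2/3},\sqrt{mw}\}$. We have $m/r\le\mu(m)$, and each part has at most $r\cdot\min\{r,w\}\le4\mu(m)$ cells. A list grows by at most $2^j$ moves at level $j$, so all lists have length $O(k)$. Hence there are $k^{O(\mu(m))}$ choices of $B^+$, and $k^{O(\mu(m))}$ splits in time for each of the $k^{O(1)}$ parts. If $T_j$ bounds the running time of $A_j$, we may therefore take
\[
T_0=k^{O(1)},\qquad T_j=k^{O(\mu(2^j))}\,T_{j-1}.
\]
Since $\sqrt2\,\mu(m)\le\mu(2m)\le2\mu(m)$, the exponents sum to $O(\mu(k))$. The time after cropping the board is thus $2^{O(\mu(k)\log k)}$. The recursion has depth $O(\log k)$ and each level stores $k^{O(1)}$ bits, so the space is polynomial. This proves Theorem~\ref{thm:alg}.

\section{Conclusion}

Under Weak ETH, the optimal exponents for the $(n^2-1)$-puzzle are $2$ on the side length and $2/3$ on the number of moves. With a fixed number $w\ge23$ of rows they are $1$ and $1/2$. The algorithm and the reduction also meet for the board shapes in between, because the instances of Theorem~\ref{thm:red} satisfy $\sqrt{kw}=O(N)$ for every $h$.

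Two questions remain. Our bounds do not decide whether the logarithmic factors are needed, for instance whether square boards can be solved in time $2^{O(n^2)}$. We have also not tried to minimize the number $23$. What is the smallest number of rows for which the puzzle problem is NP-hard, and in particular, are two enough?

\end{document}
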